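# A nearly optimal black-box method for compact nonexpansive mappings and split vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of the unit ball of a real Hilbert space, accessible only through evaluations, and let $d_k$ be the Kolmogorov widths of its range. We give a deterministic method which knows neither the range nor its widths and finds $x$ with $\|x-Tx\|\le\varepsilon$ after $O(\Lambda\log^4(1/\varepsilon))$ evaluations, where $\Lambda=\min_k\{k+\sqrt k\,d_k/\varepsilon\}$. In infinite dimensions, for every prescribed sequence of bounds on the widths, order $\Lambda$ evaluations are necessary in the worst case, even for randomized methods. For widths of order $k^{-\nu}$, the optimal residual after $n$ evaluations is therefore $n^{-\max\{1,\nu+1/2\}}$, up to logarithms. We also treat split generalized vector mixed equilibrium and fixed point problems on compact sets, assuming firmly nonexpansive resolvents and inverse strongly monotone mixed terms. For these we obtain a strongly convergent method whose number of evaluations is optimal, up to logarithms, among deterministic black-box methods.

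**Keywords** Nonexpansive mappings · Compact mappings · Kolmogorov widths · Oracle complexity · Split vector equilibrium problem

**Mathematics Subject Classification** 47H09 · 47J25 · 41A46 · 65Y20

## 1 Introduction

Vector equilibrium problems are commonly solved by turning them into fixed point problems, and the existence theory behind this reduction uses a compact feasible set. For $i=1,2$, let $C_i$ be a nonempty compact convex subset of a real Hilbert space $H_i$. Let $Y_i$ be a Hausdorff topological vector space ordered by a closed convex pointed cone $\mathcal P_i$, and let $e_i\in\operatorname{int}\mathcal P_i$. Given $F_i:C_i\times C_i\to Y_i$, $\Phi_i:C_i\to Y_i$ and $\Psi_i:C_i\to H_i$, the Generalized Mixed Vector Equilibrium Problem of Shan and Huang [16] asks for $x\in C_i$ with

$$F_i(x,y)+\Phi_i(y)-\Phi_i(x)+\langle\Psi_ix,y-x\rangle e_i\in\mathcal P_i,\quad\forall y\in C_i.\tag{1}$$

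Write $\mathcal S_i$ for its solution set and put $C=C_1$. For a bounded linear $A:H_1\to H_2$ and nonexpansive $T_1,\dots,T_N:C\to C$, Aremu et al. [1] considered the split problem of finding a point of

$$\Gamma=\Big\{x\in\mathcal S_1\cap\bigcap_{j=1}^N Fix(T_j):Ax\in\mathcal S_2\Big\}.\tag{2}$$

Using resolvents $K_1,K_2$ and mappings $W_n$ built from the $T_j$, they proposed the scheme

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=K_1(I-\xi A^*(I-K_2)A)w_n,\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\eta B)]W_ny_n.\end{cases}\tag{3}$$

The inertial term is meant to make the scheme faster, but no rate is given. Moreover, (3) is never told what $C$ looks like: it only evaluates mappings whose values lie in $C$. This raises the following question.

*How fast can any method be if it only evaluates a nonexpansive mapping whose range lies in an unknown compact set?*

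Two extreme cases are understood. Without compactness, Halpern's iteration [7] reaches residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations [10]. Park and Ryu [15] proved this optimal, and Jang and Ryu [9] showed that derivatives do not help. In dimension $d$, cutting-plane methods need $O(d\log(1/\varepsilon))$ evaluations [8].

Between these cases, GMRES converges superlinearly for compact linear $T$ with $I-T$ invertible [12]. Broyden-type methods have a local analogue of this property for smooth nonsingular problems [5]. More recently, Bullins et al. [3] and Loginov et al. [11] obtained faster rates for convex minimization and variational inequalities over thin feasible sets, such as Sobolev and $\ell_1$ balls. Their methods are given the feasible set in advance. We know of no earlier global bound of better order than $1/\varepsilon$ for nonsmooth nonexpansive mappings with an unknown, infinite-dimensional compact range.

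We answer the question up to logarithmic factors. The Kolmogorov widths of a bounded set $Z$ are

$$d_k(Z)=\inf_{\dim E<k}\ \sup_{z\in Z}\operatorname{dist}(z,E),\qquad k\ge1,$$

where $E$ runs over linear subspaces. They tend to zero exactly when $Z$ is relatively compact. For a sequence $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$, put

$$\Lambda_p(\sigma,\varepsilon)=\min_{k\ge1}\Big\{k+\Big(\frac{\sqrt k\,\sigma_k}{\varepsilon}\Big)^p\Big\},\qquad p=1,2.\tag{4}$$

Our results are as follows.

1. For nonexpansive self-mappings of the unit ball whose ranges have widths at most $\sigma_k$, residual $\varepsilon$ costs $\Lambda_1(\sigma,\varepsilon)$ evaluations, up to logarithms. One deterministic method attains this for all $\sigma$ simultaneously (Theorem 3.3). The lower bound also covers randomized methods (Theorem 3.4).
2. Suppose that the resolvents are firmly nonexpansive and the $\Psi_i$ are inverse strongly monotone. Then satisfying every constraint in (2) to within $\varepsilon$ costs deterministic methods $\Lambda_2(\sigma,\varepsilon)$ evaluations, up to logarithms and constants depending on $N$, $A$ and the parameters. The upper bound comes with strong convergence (Theorem 3.5).

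The lower bounds are for infinite-dimensional spaces and an unknown set. They do not apply when the set is given in advance.

**Remark 1.1**

(i) The choice $k=1$ in (4) gives Halpern's order $1/\varepsilon$.

(ii) If the range lies in a subspace of dimension $d$, then $\Lambda_1\le d+1$.

(iii) If $\sigma_k=k^{-\nu}$ with $\nu\le1/2$, compactness does not improve the worst-case order. If $\nu>1/2$, the cost falls to $\varepsilon^{-2/(2\nu+1)}$, up to logarithms.

The method builds a subspace from the observed values, applies the centre of gravity method inside it, and iterates in its orthogonal complement. This division resembles the recursive projection method of Shroff and Keller [17]. The subspace is selected as in greedy reduced basis methods [4], and the stopping rule is an accuracy certificate in the sense of [14].

The difficulty is that a small error orthogonal to the current subspace can invalidate earlier cuts once the subspace grows. The new ingredient is the extrapolation (5) below. It makes these errors telescope, so that no cut is ever discarded. The lower bounds adapt the familiar shift construction (see [15]) and the device of hiding it in random directions [18].

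## 2 Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $P_Z$ is the metric projection onto $Z$. The letter $c$ denotes absolute constants, which may change from line to line. A self-mapping $T$ of $\mathbb B$ is extended to $H$ as $TP_{\mathbb B}$.

A *method* chooses each query point, and its output, from the earlier answers and possibly a random seed. Its cost is the number of evaluations. All other computations are exact and are not counted.

**Lemma 2.1** [6] *Let $\Omega\subset\mathbb R^h$ be a convex body. A closed halfspace whose boundary passes through the centroid of $\Omega$ contains at most the fraction $1-1/e$ of its volume.*

**Definition 2.2** For a mapping $T:H\to\mathbb B$ and $x\in H$, put

$$\ell_x(z)=\|x-z\|^2-\|Tx-z\|^2 .$$

This function is affine in $z$. A *$\delta$-certificate* for $T$ is a finite family of points $x_i$ and weights $\lambda_i\ge0$ with $\sum\lambda_i=1$, such that

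$$\sum_i\lambda_i\ell_{x_i}(z)\le\delta,\quad\forall z\in\mathbb B.$$

The first half of the next proof is the standard potential argument for Halpern's iteration [10, 15].

**Lemma 2.3** *Let $T:H\to\mathbb B$ be nonexpansive and let $(x_i,\lambda_i)$ be a $\delta$-certificate. Put*

$$v_0=\sum_i\lambda_ix_i,\qquad v_n=\frac1{n+1}v_0+\frac n{n+1}Tv_{n-1}.$$

*Then $\|v_n-Tv_n\|^2\le\delta/(n+1)$.*

*Proof* Let $g_n=v_n-Tv_n$. Nonexpansiveness gives

$$2\langle g_n-g_{n-1},v_n-v_{n-1}\rangle\ge\|g_n-g_{n-1}\|^2.$$

Multiply by $n(n+1)$ and use the identities

$$n(v_n-v_{n-1})=v_0-v_n-ng_{n-1},\qquad (n+1)(v_n-v_{n-1})=v_0-v_{n-1}-ng_{n-1}.$$

It follows that $(n+1)\big(2\langle g_n,v_0-v_n\rangle-n\|g_n\|^2\big)$ is nondecreasing in $n$. It vanishes at $n=0$, so

$$(n+1)\|g_n\|^2\le\|g_n\|^2+2\langle g_n,v_0-v_n\rangle=-\ell_{v_n}(v_0).$$

For all $x,v\in H$ we have $\ell_x(Tv)+\ell_v(x)=\|x-v\|^2-\|Tx-Tv\|^2\ge0$. Hence

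$$-\ell_{v_n}(v_0)=-\sum_i\lambda_i\ell_{v_n}(x_i)\le\sum_i\lambda_i\ell_{x_i}(Tv_n)\le\delta.\qquad\square$$

The following lemma is a variant of the determinant estimate in [4].

**Lemma 2.4** *Let $Z\subset\mathbb B$ and $\rho>4d_k(Z)$. Suppose that $y_1,\dots,y_h\in Z$ and that each $y_i$ is at distance greater than $\rho$ from the span of its predecessors. Then $h\le k\log_2(2+4/\rho)$.*

*Proof* We may assume $h\ge1$, so that $\rho<1$. Choose a subspace $E$ with $\dim E<k$ which is within $\rho/4$ of every point of $Z$. Let $D=\frac\rho4P_E+P_{E^\perp}$. Then $\|Dy_i\|\le\rho/2$.

The compression of $D^2$ to the span of the $y_i$ has at most $k$ eigenvalues different from $1$, and each is at least $(\rho/4)^2$. So $D$ multiplies $h$-dimensional volume on that span by at least $(\rho/4)^k$. The parallelepiped spanned by the $y_i$ has volume at least $\rho^h$. Hadamard's inequality now gives $(\rho/4)^k\rho^h\le(\rho/2)^h$. □

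For the lower bounds, let

$$\Delta=\{\xi\in\mathbb R^m:1\ge\xi_1\ge\dots\ge\xi_m\ge0\}.$$

Let $\Delta'\supset\Delta$ be the convex hull of the indicator vectors of all integer intervals in $\{1,\dots,m\}$, including the empty one. Let $\pi_t$ be the mapping that sets the coordinates $t,\dots,m$ to zero.

**Lemma 2.5**

(i) *We have $d_k(\Delta)\le\sqrt{m/k}$ and $d_k(\Delta')\le2\sqrt{m/k}$. Both widths vanish for $k>m$.*

(ii) *If $Z\in\{\Delta,\Delta'\}$ and $\xi_j\le0$ for all $j\ge t$, then $P_Z\xi=P_{\pi_tZ}(\pi_t\xi)$.*

*Proof* (i) The vertices of $\Delta$ are the indicators $\chi_j$ of $\{1,\dots,j\}$ for $0\le j\le m$, and $\|\chi_i-\chi_j\|^2=|i-j|$. Each vertex is within $\sqrt{m/k}$ of some $\chi_{\lceil im/k\rceil}$ with $0\le i<k$. Since $\chi_0=0$, these vectors span a space of dimension less than $k$. For $\Delta'$, use $\Delta'\subset\Delta-\Delta$.

(ii) We have $\pi_tZ\subset Z\subset\mathbb R^m_+$. For $\zeta\in Z$,

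$$\|\xi-\zeta\|^2\ge\|\pi_t\xi-\pi_t\zeta\|^2+\|\xi-\pi_t\xi\|^2,$$

with equality when $\zeta\in\pi_tZ$. □

## 3 Main results

**Algorithm 3.1** The parameters are $\delta>0$ and an integer $m\ge1$. Put

$$\theta=\frac1m,\qquad\rho=\sqrt{m\delta},\qquad J=m\Big\lceil\log_2\Big(1+\frac2\rho\Big)\Big\rceil,\qquad w_j=\frac{(1+\theta)^{-j}}{\sum_{i=0}^{J-1}(1+\theta)^{-i}}.$$

Start with $E=\{0\}$ and an empty list of pairs $(a',g')$.

(a) Let $a$ be the centroid, in $E$, of
$$\Omega=\{z\in\mathbb B\cap E:\langle g',z-a'\rangle\ge0\text{ for all listed pairs}\}.$$

(b) Put $x_0=a$. For $j=0,\dots,J-1$, compute
$$\begin{cases}y_j=Tx_j,\\ q_j=y_j-P_Ey_j,\\ x_{j+1}=a+q_j+\theta q_j.\end{cases}\tag{5}$$
As soon as $\|q_j\|>\rho$, abandon this block, replace $E$ by $E+\mathbb Ry_j$, keep the list, and return to (a).

(c) If the block is completed, put $g=\sum_{j<J}w_jP_Ey_j-a$ and add $(a,g)$ to the list. Stop if
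$$\max_{z\in\mathbb B\cap E}\ \min_{(a',g')}\langle g',z-a'\rangle\le\delta.\tag{6}$$
Otherwise return to (a).

**Theorem 3.2** *Let $T:H\to\mathbb B$ be any mapping, and write $d_k=d_k(T(H))$. Whenever Algorithm 3.1 stops, it yields a $4\delta$-certificate made of points at which $T$ was evaluated, all lying in $3\mathbb B$. If $m\delta>16d_k^2$ for some $k$, it stops after at most*

$$c\,km\log^3(2+k/\delta)$$

*evaluations.*

*Proof* The proof has three steps.

**Step 1** We show that every completed block satisfies

$$\sum_{j<J}w_j\ell_{x_j}(z)\le2\langle g,z-a\rangle+2\delta,\quad\forall z\in\mathbb B.\tag{7}$$

The point is that $g\in E$, while $z$ ranges over the whole ball.

Write $x_j=a+b_j$, so that $b_0=0$ and $b_{j+1}=(1+\theta)q_j\in E^\perp$. Splitting $\ell_{x_j}$ along $E$ and $E^\perp$ gives

$$\ell_{x_j}(z)=2\langle P_Ey_j-a,z-a\rangle-\|P_Ey_j-a\|^2+\|b_j\|^2-\|q_j\|^2+2\langle q_j-b_j,z\rangle.\tag{8}$$

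Since $w_{j+1}b_{j+1}=w_jq_j$ and $\|q_j\|\le\rho$, we have

$$\sum_{j<J}w_j(q_j-b_j)=w_{J-1}q_{J-1}$$

and

$$\sum_{j<J}w_j\big(\|b_j\|^2-\|q_j\|^2\big)\le\theta\sum_{j<J}w_j\|q_j\|^2\le\theta\rho^2=\delta.$$

Also $(1+\theta)^m\ge2$, so $(1+\theta)^J\ge1+2/\rho$ and

$$w_{J-1}=\frac{\theta}{(1+\theta)^J-1}\le\frac{\theta\rho}2.$$

Thus $2w_{J-1}\langle q_{J-1},z\rangle\le\delta$ on $\mathbb B$. Averaging (8) proves (7).

**Step 2** Suppose that (6) holds. All listed vectors lie in $E$, so the maximum in (6) is unchanged when taken over $\mathbb B$. By the minimax theorem, there are convex weights $\mu_i$ on the listed pairs with

$$\sum_i\mu_i\langle g_i,z-a_i\rangle\le\delta,\quad\forall z\in\mathbb B.$$

Give the $j$-th point of the $i$-th completed block the weight $\mu_iw_j$. By (7), this is a $4\delta$-certificate. Its points lie in $3\mathbb B$ because $\|a\|\le1$ and $\|b_j\|\le2$.

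**Step 3** We count the blocks. Put $\mathcal L=\log(2+k/\delta)$. Since $\rho>4d_k$ and $\rho^2\ge\delta$, Lemma 2.4 shows that at most $ck\mathcal L$ blocks are abandoned. In particular, $\dim E\le ck\mathcal L$ throughout.

Suppose that (6) has just failed for the $t$-th time, and let $h=\dim E$. Some $z\in\mathbb B\cap E$ satisfies $\langle g_i,z-a_i\rangle>\delta$ for all $i$. Hence every $g_i$ is nonzero and $h\ge1$. Since $\|g_i\|\le2$, we also have $\delta<4$ and

$$\Omega\supset(1-\delta/4)z+(\delta/4)(\mathbb B\cap E).$$

This inclusion persists when $E$ grows, so all centroids are well defined. The unit ball of $E$ contains a cube of side $2/\sqrt h$. Therefore

$$\operatorname{vol}_h\Omega\ge\Big(\frac{\delta}{2\sqrt h}\Big)^h.$$

Now suppose that $E$ is enlarged by a unit vector $v\perp E$. All listed $g_i$ are orthogonal to $v$, so the new set $\Omega$ lies in the sum of the old one and $[-1,1]v$. Its volume in the new dimension is thus at most twice the old volume, where $\operatorname{vol}_0\{0\}=1$. Each of the $t$ cuts multiplies the volume by at most $1-1/e$, by Lemma 2.1. Hence $\operatorname{vol}_h\Omega\le2^h(1-1/e)^t$.

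Comparing the two bounds gives

$$t\le3h\log(4\sqrt h/\delta)\le ck\mathcal L^2.$$

So there are at most $ck\mathcal L^2$ blocks in all, and each costs at most $J\le cm\mathcal L$ evaluations. □

To remove all knowledge of the widths, we use the following **search**, given tolerances $\delta_M$. For $M=1,2,4,\dots$, and for each $m=1,2,4,\dots,M$, run Algorithm 3.1 with parameters $(\delta_M,m)$, allowing it at most $M$ evaluations. End the search as soon as a run stops. A search that ends by stage $M$ uses at most $2M(1+\log_2M)$ evaluations.

**Theorem 3.3** *Let $0<\varepsilon\le1/2$ and $L=\log(2/\varepsilon)$. Let $T:H\to\mathbb B$, and let $d$ be the sequence of widths of its range.*

(i) *Suppose that $T$ is a nonexpansive self-mapping of $\mathbb B$. Run the search with $\delta_M=M\varepsilon^2/4$. If it ends at stage $M$, compute $v_M$ as in Lemma 2.3 and return $x=P_{\mathbb B}v_M$. Then $\|x-Tx\|\le\varepsilon$, and the total number of evaluations is at most*
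$$c\,\Lambda_1(d,\varepsilon)\,L^4.$$

(ii) *For arbitrary $T$, the search with $\delta_M=\varepsilon^2$ returns a $4\varepsilon^2$-certificate after at most $c\,\Lambda_2(d,\varepsilon)L^4$ evaluations.*

*Proof* (i) By Theorem 3.2 and Lemma 2.3,

$$\|v_M-Tv_M\|^2\le\frac{M\varepsilon^2}{M+1}\le\varepsilon^2.$$

Since $Tx=Tv_M\in\mathbb B$, it follows that $\|x-Tx\|\le\varepsilon$.

Let $k$ attain the minimum $\Lambda=\Lambda_1(d,\varepsilon)$. Then $k\le\Lambda\le1+1/\varepsilon$ and $kd_k^2\le\Lambda^2\varepsilon^2$. Take a stage $M\ge128\Lambda$, and let $m\ge1$ be the least power of two with $m\delta_M>16d_k^2$. Then

$$km\le k+\frac{128\,kd_k^2}{M\varepsilon^2}\le2\Lambda.$$

In particular $m\le M$, so this run belongs to stage $M$. Since $\delta_M\ge\varepsilon^2$, Theorem 3.2 bounds its length by $c_1\Lambda L^3$, with $c_1$ absolute. The search therefore ends by the first stage with $M\ge\max\{128\Lambda,c_1\Lambda L^3\}$. At that stage $\log M\le cL$, and the bound follows.

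(ii) Let $k$ attain the minimum $\Lambda=\Lambda_2(d,\varepsilon)\le1+\varepsilon^{-2}$. The least power of two $m\ge1$ with $m\varepsilon^2>16d_k^2$ satisfies $km\le32\Lambda$. The rest of the argument is the same. □

**Theorem 3.4** *Let $H$ be infinite-dimensional, let $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$, and let $\varepsilon>0$. Consider a possibly randomized method that makes at most $n$ evaluations. Suppose that, for every nonexpansive $T:\mathbb B\to\mathbb B$ with $d_k(T(\mathbb B))\le\sigma_k$ for all $k$, it returns $x\in\mathbb B$ with $\|x-Tx\|\le\varepsilon$ with probability at least $1/2$. Then*

$$n\ge\tfrac13\Lambda_1(\sigma,\varepsilon)-1.$$

*Proof* Put $m=n+1$ and suppose that $3m<\Lambda_1(\sigma,\varepsilon)$. Then $\sqrt k\,\sigma_k>2m\varepsilon$ for all $k\le m$, so

$$s:=m^{-1/2}\min_{k\le m}\sqrt k\,\sigma_k>2\sqrt m\,\varepsilon.$$

**Step 1** We construct the mappings. Let $\tau=1/(2m)$ and $\mathbf 1=(1,\dots,1)$. Define $\phi:\mathbb R^m\to\Delta$ by

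$$\phi(\xi)=(1,\zeta_1,\dots,\zeta_{m-1}),\qquad\zeta=P_\Delta(\xi-\tau\mathbf 1).$$

For orthonormal $u_1,\dots,u_m\in H$, let $U\xi=\sum\xi_ju_j$ and

$$T_Ux=sU\phi(U^*x/s).$$

This mapping is nonexpansive, and its range lies in $sU\Delta\subset\mathbb B$. By Lemma 2.5(i), the range has widths at most $\sigma_k$.

Suppose that $\xi=U^*x/s$ satisfies $\xi_m\le\tau$. Then $\zeta_m=0$ by Lemma 2.5(ii), so the coordinates of $\phi(\xi)-\zeta$ sum to $1$. Since $\phi(\xi)\in\Delta$,

$$m^{-1/2}\le\|\zeta-\phi(\xi)\|\le\|\xi-\tau\mathbf 1-\phi(\xi)\|\le\|\xi-\phi(\xi)\|+\tfrac12m^{-1/2}.$$

We have shown that

$$\langle x,u_m\rangle\le s\tau\quad\Longrightarrow\quad\|x-T_Ux\|\ge\frac s{2\sqrt m}>\varepsilon.\tag{9}$$

**Step 2** We hide the vectors. Divide an orthonormal family into $m$ groups of $R$ vectors each. Choose $u_j$ uniformly from the $j$-th group, independently for different $j$.

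Consider the simulated run in which the $t$-th query $x_t$ is answered by $sU\phi(\pi_tU^*x_t/s)$. On histories that no admissible mapping produces, let the method choose the point $0$. Write $x_m$ for the output. By Lemma 2.5(ii), the $t$-th answer depends only on $x_t$ and $u_1,\dots,u_t$. Hence $x_t$ is independent of $u_t,\dots,u_m$.

By Bessel's inequality, for $j\ge t$,

$$\Pr\big(\langle x_t,u_j\rangle>s\tau\big)\le\frac1{Rs^2\tau^2}.$$

For large $R$, with probability at least $3/4$ none of these events occurs. In that case, Lemma 2.5(ii) shows that the simulated run is the true run on $T_U$, and the output fails by (9). So for some fixed $U$ the method fails with probability at least $3/4$, a contradiction. □

We now return to problem (2), with the normalization $C\subset\mathbb B\subset H_1$. For $z\in H_i$, the resolvent $K_iz$ is the point $x\in C_i$ satisfying

$$F_i(x,y)+\Phi_i(y)-\Phi_i(x)+r_i^{-1}\langle y-x,x-z\rangle e_i\in\mathcal P_i,\quad\forall y\in C_i.$$

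We assume the following.

(A1) Each $K_i:H_i\to C_i$ is everywhere defined, single-valued and firmly nonexpansive.

(A2) Each $\Psi_i$ is $\beta_i$-inverse strongly monotone, and $0<r_i<2\beta_i$.

(A3) $\Gamma\ne\emptyset$, and $G:H_1\to H_1$ is $\kappa$-strongly monotone and $L_G$-Lipschitz.

Condition (A1) is the conclusion of the resolvent lemma of [16] on which [1] is based. We take it as a hypothesis.

The mappings $U_i=K_i(I-r_i\Psi_i)P_{C_i}$ are averaged, being compositions of averaged mappings [2]. By the definition of $K_i$, we have $Fix(U_i)=\mathcal S_i$. We measure every constraint separately, by

$$\operatorname{res}(x)=\max\Big\{\|x-U_1x\|,\ \|Ax-U_2Ax\|,\ \max_j\|x-T_jP_Cx\|\Big\}.$$

Fix $\omega>0$ with $\omega\|A\|^2<1$, and put

$$V=I-\omega A^*(I-U_2)A,\qquad W=\frac12I+\frac1{2N}\sum_{j=1}^NT_j,\qquad T=WU_1V.$$

**Theorem 3.5** *Assume (A1)–(A3). Let $0<\varepsilon\le\min\{1/2,\sqrt\kappa/L_G\}$ and $L=\log(2/\varepsilon)$.*

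(i) *Apply Theorem 3.3(ii), with tolerance $\varepsilon/\sqrt L$, to $S=T(I-\varepsilon^2G)$. For the resulting certificate $(x_i,\lambda_i)$, put $y_i=Sx_i$ and $\bar y=\sum\lambda_iy_i$. Let $x_\varepsilon$ be a point $y_i$ minimizing*
$$\varepsilon^{-2}\operatorname{res}(y_i)^2+L\|y_i-\bar y\|^2.\tag{10}$$
*This evaluates each of the given mappings at most $c\,\Lambda_2(d(C),\varepsilon)L^5$ times, where $d(C)=(d_k(C))_k$. We have $\operatorname{res}(x_\varepsilon)\le c_0\varepsilon$, where $c_0$ depends only on $N$, $\|A\|$, $\omega$, $r_1/\beta_1$ and $G$. As $\varepsilon\to0$, the points $x_\varepsilon$ converge strongly to the unique $x^*$ with $x^*=P_\Gamma(x^*-Gx^*)$.*

(ii) *Let $H_1$ be infinite-dimensional, let $N=2$, and let $\sigma$ be as in Theorem 3.4. Consider a deterministic method that sees the problem only by evaluating $P_{C_i}$, $K_i$, $\Psi_iP_{C_i}$, $T_jP_C$, $A$ and $A^*$. If it reaches $\operatorname{res}\le\varepsilon$ on all instances with $d_k(C)\le\sigma_k$ for all $k$, then it needs at least $\frac1{17}\Lambda_2(\sigma,\varepsilon)-1$ evaluations in the worst case.*

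For $Gx=x+\eta Bx-\gamma f(x)-u$, whenever this operator is strongly monotone, $x^*$ is the point that scheme (3) is designed to find.

*Proof* In Steps 1–3, $c_0$ denotes constants with the stated dependence.

**Step 1** We show that $T:H_1\to C$ is nonexpansive and that

$$\operatorname{res}(Tx)^2\le c_0\big(\|x-p\|^2-\|Tx-p\|^2\big),\quad\forall x\in H_1,\ p\in\Gamma.\tag{11}$$

Put $D=(I-U_2)A$. Since $I-U_2$ is $\frac12$-inverse strongly monotone,

$$\|Vx-Vx'\|^2\le\|x-x'\|^2-\omega(1-\omega\|A\|^2)\|Dx-Dx'\|^2.$$

Hence $V$ and $T$ are nonexpansive. Let $y=Vx$ and $z=U_1y$. Then

$$\|z-p\|^2\le\|y-p\|^2-c_0^{-1}\|y-U_1y\|^2,$$

$$\|Wz-p\|^2\le\|z-p\|^2-\frac1{4N}\sum_j\|z-T_jz\|^2.$$

Add the three inequalities, taking $x'=p$. The quantities $\|Dx\|^2$, $\|y-U_1y\|^2$ and $\|z-T_jz\|^2$ are then bounded by the right side of (11). So are the squared distances between $x$, $y$, $z$ and $Tx$. Each term of $\operatorname{res}$ is Lipschitz, and (11) follows. In particular $Fix(T)=\Gamma$. Thus $\Gamma$ is closed and convex, and $x^*$ exists and is unique.

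**Step 2** We use the classical regularization argument (cf. [19]). Put $\alpha=\varepsilon^2\le\kappa/L_G^2$. Then

$$\|Sx-Sx'\|^2\le(1-\kappa\alpha)\|x-x'\|^2,\tag{12}$$

so $S$ has a fixed point $p_\alpha\in C$. It satisfies $\|p_\alpha-Tp_\alpha\|\le\alpha\|Gp_\alpha\|$. For $p\in\Gamma$, the inequality $\|p_\alpha-p\|\le\|p_\alpha-p-\alpha Gp_\alpha\|$ gives

$$2\langle Gp_\alpha,p_\alpha-p\rangle\le\alpha\|Gp_\alpha\|^2.$$

Every cluster point $\bar p$ of $p_\alpha$ as $\alpha\to0$ therefore lies in $\Gamma$ and satisfies $\langle G\bar p,p-\bar p\rangle\ge0$ for all $p\in\Gamma$. So $\bar p=x^*$. Since $C$ is compact, $p_\alpha\to x^*$.

**Step 3** The certificate satisfies

$$\sum_i\lambda_i\big(\|x_i-z\|^2-\|y_i-z\|^2\big)\le\frac{4\alpha}L,\quad\forall z\in\mathbb B.\tag{13}$$

Since $x_i\in3\mathbb B$, we have $\|x_i-\alpha Gx_i-x^*\|^2\le\|x_i-x^*\|^2+c_0\alpha$. Apply (11) at $x_i-\alpha Gx_i$ and (13) at $z=x^*$. This gives

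$$\sum_i\lambda_i\operatorname{res}(y_i)^2\le c_0\varepsilon^2.$$

Next apply (12), and (13) at $z=p_\alpha$. This gives

$$\|\bar y-p_\alpha\|^2+\sum_i\lambda_i\|y_i-\bar y\|^2=\sum_i\lambda_i\|y_i-p_\alpha\|^2\le\frac4{\kappa L}.$$

The weighted mean of (10), and hence its minimum, is at most $c_0$. Therefore $\operatorname{res}(x_\varepsilon)\le c_0\varepsilon$ and $\|x_\varepsilon-p_\alpha\|\le c_0/\sqrt L\to0$.

The cost follows from Theorem 3.3(ii), because $S(H_1)\subset C$ and $\Lambda_2(d,\varepsilon/\sqrt L)\le L\Lambda_2(d,\varepsilon)$. Computing the values $\operatorname{res}(y_i)$ changes it only by a constant factor. This proves (i).

**Step 4** Suppose that a method makes at most $n$ evaluations, and that $m=n+1$ satisfies $17m<\Lambda_2(\sigma,\varepsilon)$. Then

$$s:=\frac1{2\sqrt m}\min_{k\le m}\sqrt k\,\sigma_k>2\varepsilon.$$

For orthonormal $u_1,\dots,u_m$ and $U$ as before, take $C=sU\Delta'$ and $C_2=\{0\}$. Let $A$, $F_i$, $\Phi_i$ and $\Psi_i$ be zero. Then $K_1=P_C$, and $d_k(C)\le\sigma_k$ by Lemma 2.5(i). With $\zeta=P_\Delta(U^*x/s)$, define

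$$T_1x=sU(1,\zeta_1,\dots,\zeta_{m-1}),\qquad T_2x=sU(\zeta_m,\zeta_1,\dots,\zeta_{m-1}).\tag{14}$$

Both mappings are nonexpansive and fix $sU\mathbf 1$. Both take values in $C$, as one checks on the vertices of $\Delta$.

Let $x_1,\dots,x_n$ be the queries and $x_m$ the output. Once $x_t$ is announced, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and to $u_1,\dots,u_{t-1}$. Then $\langle x_t,u_j\rangle=0$ for all $j\ge t$. By Lemma 2.5(ii), the $t$-th answer depends only on $x_t$ and $u_1,\dots,u_t$, so the construction is consistent.

For the point $P_Cx_m$ we have $\zeta_m=0$. Hence $\|T_1P_Cx_m-T_2P_Cx_m\|=s$, and $\operatorname{res}(x_m)\ge s/2>\varepsilon$. □

Theorem 3.2 does not require nonexpansiveness, so it also accelerates the extragradient method.

**Corollary 3.6** *Let $C\subset\mathbb B$ be nonempty, closed and convex, let $\Psi:C\to H$ be monotone and $1$-Lipschitz, and let $0<\varepsilon\le1/2$. A deterministic method that only evaluates $P_C$ and $\Psi P_C$ finds $x\in C$ with*

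$$\sup_{z\in C}\langle\Psi z,x-z\rangle\le2\varepsilon^2$$

*after at most $c\,\Lambda_2(d(C),\varepsilon)\log^4(2/\varepsilon)$ evaluations. If $H$ is infinite-dimensional, every such deterministic method needs at least $\frac1{17}\Lambda_2(\sigma,\varepsilon)-1$ evaluations on some instance with $d_k(C)\le\sigma_k$ for all $k$.*

*Proof* Put $x'=P_Cx$, $y(x)=P_C(x'-\Psi x')$ and $Tx=P_C(x'-\Psi y(x))$. For $z\in C$, the standard extragradient inequality [13] gives

$$2\langle\Psi y(x),y(x)-z\rangle\le\|x'-z\|^2-\|Tx-z\|^2\le\ell_x(z).$$

Take the certificate of Theorem 3.3(ii). By monotonicity, $\sum\lambda_iy(x_i)$ has the required gap.

For the lower bound, suppose that $m=n+1$ satisfies $17m<\Lambda_2(\sigma,\varepsilon)$. Then $s=m^{-1/2}\min_{k\le m}\sqrt k\,\sigma_k>4\varepsilon$. Take $C=sU\Delta$ and $\Psi=\frac12(I-T_1)$, with $T_1$ as in (14). Choose the $u_t$ as in Step 4, so that the output $x$ is orthogonal to $u_m$. At $z=sU(1,\dots,1,\frac12)$ we have $\Psi z=-\frac s4u_m$. Hence $\langle\Psi z,x-z\rangle=s^2/8>2\varepsilon^2$. □

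## 4 Examples

The examples below are analytical. They count evaluations, and we make no claim about the running time of the centroid computations.

**Example 4.1** Let $H$ be infinite-dimensional and $\sigma_k=k^{-\nu}$. Evaluating (4) gives the following optimal worst-case errors of deterministic methods after $n$ evaluations, up to logarithms.

| Error | $0\le\nu\le1/2$ | $\nu>1/2$ |
|---|---|---|
| $\lVert x-Tx\rVert$ (Theorems 3.3 and 3.4) | $n^{-1}$ | $n^{-\nu-1/2}$ |
| $\operatorname{res}(x)$ (Theorem 3.5) | $n^{-1/2}$ | $n^{-\nu}$ |
| Variational inequality gap (Corollary 3.6) | $n^{-1}$ | $n^{-2\nu}$ |

Scheme (3) is a deterministic method of the kind considered in Theorem 3.5(ii). So no choice of its inertial parameters based on the observed values can improve on the second row.

**Example 4.2** Let $H=L^2(\mathcal O)$, where $\mathcal O\subset\mathbb R^d$ is a bounded domain. Let $\mathcal K$ be the inverse Dirichlet Laplacian, normalized to have norm one. Let $\mathcal N$ be any nonexpansive mapping, for instance a nonsmooth superposition operator. Suppose that $T=\mathcal K\mathcal N$ has a fixed point $p$ with $\|p\|\le1/2$.

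The singular values of $\mathcal K$ are $O(k^{-2/d})$, and $T(\mathbb B)\subset T0+\mathcal K\mathbb B$. Hence the range of $P_{\mathbb B}T$ on $\mathbb B$ has widths $O(k^{-2/d})$.

Moreover, $\|x-Tx\|\le4\|x-P_{\mathbb B}Tx\|$ for $x\in\mathbb B$. Indeed, if $Tx=(1+t)y$ with $\|y\|=1$ and $t>0$, then

$$\|y-p\|+t/3\le\|Tx-p\|\le\|x-y\|+\|y-p\|.$$

Theorem 3.3 therefore reaches residual $\varepsilon$ with, up to logarithms, $\varepsilon^{-2/5}$, $\varepsilon^{-2/3}$ and $\varepsilon^{-6/7}$ evaluations for $d=1,2,3$ respectively. It uses no eigenfunctions, no derivatives and no invertibility of $I-T$.

**Example 4.3** Let $H=\mathbb R$ and $Tx=\min\{x+2\varepsilon,1\}$ on $[-1,1]$. Here $\Lambda_1\le2$. Consider any method whose points stay in the convex hull of $0$ and the earlier values of $T$, such as the Mann or Halpern iteration started and anchored at $0$. After $n$ evaluations its output satisfies $x\le2n\varepsilon$, whereas residual $\varepsilon$ requires $x\ge1-\varepsilon$. It therefore needs at least $(1-\varepsilon)/(2\varepsilon)$ evaluations. Thus a method with the guarantee of Theorem 3.3 must extrapolate.
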